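# Fix the Error, Count the Bits: Capacity Exponents for Sign-Decoded Second-Moment Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

TwinMark stores a payload in the signs of linear readouts of the second moment of unit-norm features. Its authors leave capacity at a fixed distortion open. We determine, up to a factor $O(\log^2 d)$, how many such signs can be guaranteed against every student whose feature error on the carriers is at most $\varepsilon\le1/5$. Here $d$ is the feature dimension, and the owner may choose the readouts, the number of carriers and their features. Under the root-mean-square error that feature matching minimizes, the answer is $\min\{\varepsilon^{-4},\,d+\varepsilon^{-2},\,d^2\}$. Capacity therefore stalls near $d$ bits while the error falls from $d^{-1/4}$ to $d^{-1/2}$. Under a uniform error bound, the answer is $\min\{\varepsilon^{-4},\,d+\varepsilon^{-3},\,d/\varepsilon,\,d^2\}$. TwinMark's own readouts, modeled by Haar frames and independent signs, stop at $O(\varepsilon^{-2}\log d)$ bits for every rank, teacher and certificate. Its guarantee can thus be improved by a power of the error, and the exponents we reach are optimal.

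## 1 Introduction

A student trained to match a teacher's features also approximates their second moment. TwinMark (Karim et al., 2026) uses this to pass a $K$-bit payload through distillation. It reads each bit as the sign of a keyed linear functional of the second moment over fixed inputs, called *carriers*. A bit is certified when the teacher's margin exceeds a bound on the change in its score.

The bound that succeeds in TwinMark's experiments needs the student's actual second moment. As its authors point out, it accounts for a recovery that has already occurred and does not cover a class of attacks declared beforehand. Their other bound that needs only the error size $\varepsilon$ asks for a margin of $2\varepsilon$. By the theory of random access codes (Nayak, 1999), no unit-norm readouts give that margin to more than $O(\varepsilon^{-2}\log d)$ bits (Appendix A). We ask whether this limit comes from the certificate, from the readouts, or from sign decoding itself.

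The answer turns on how a quadratic score responds to motion on the sphere. The first-order response vanishes at an eigenvector of the readout, so a carrier placed there loses only $O(\varepsilon^2)$ of its margin. However, only about $d$ independent bits can benefit from this at once.

Our contributions are:

1. *Longer guaranteed payloads.* With freely placed carrier features, a diagonal writer guarantees order $d$ bits at root-mean-square error $d^{-1/4}$. A block writer guarantees order $d^{3/2}$ bits at uniform error $d^{-1/2}$ (Theorem 1).
2. *Matching limits for all readouts.* The better of the two writers is optimal up to $O(\log^2d)$, for every $d\ge2$ and $\varepsilon\le1/5$. This holds even if only two thirds of the bits must be guaranteed, for only half of the payloads (Theorem 2 and Corollary 1).
3. *A separation from random readouts.* At those two error levels, TwinMark's idealized readouts guarantee payloads of only $O(\sqrt d\log d)$ and $O(d\log d)$ bits (Theorem 3).

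## 2 Problem Setting and Threat Model

**Models and objectives.** Throughout, $d\ge2$ and $0<\varepsilon\le1/5$. The letters $c,C$ denote positive absolute constants that may change between lines. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

A *teacher* is a finitely supported random unit vector $u\in\mathbb R^d$, the feature of a random carrier. A *student* is a random unit vector $v$ on the same probability space. Its errors are
$$
\mathrm{err}_2=(\mathbb E|v-u|^2)^{1/2},\qquad \mathrm{err}_\infty=\max|v-u|.
$$
TwinMark's feature-matching loss on the carriers equals $\mathrm{err}_2^2/d$.

**Threat model.** The owner fixes symmetric readouts $W_1,\dots,W_K$, receives a payload $b\in\{\pm1\}^K$, and then chooses a teacher. The adversary knows all of these and chooses any student within an error budget.

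**Definition 1 (Guaranteed bits and capacity).** Let $p\in\{2,\infty\}$. A teacher *guarantees* bit $k$ if $b_k\,\mathbb E\,v^\top W_kv>0$ for every student with $\mathrm{err}_p\le\varepsilon$.

- $K_p(d,\varepsilon)$ is the largest $K$ for which some readouts give every payload a teacher that guarantees all $K$ bits.
- $K_p^*(d,\varepsilon)$ is the largest $K$ for which some readouts give at least half of the payloads a teacher that guarantees at least $2K/3$ bits.

Clearly $K_p\le K_p^*$ and $K_2\le K_\infty$. A sound certificate that sees the student only through $\mathrm{err}_p\le\varepsilon$ can certify only guaranteed bits. By averaging, $K_p^*$ also limits random readouts that are independent of a uniform payload and succeed with probability at least $1/2$.

## 3 The Two Constructions

Both writers use readouts of TwinMark's form $V_kD_kV_k^\top$, with orthonormal columns in $V_k$ and signs on the diagonal of $D_k$.

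**Diagonal writer.** Split the payload into $t$ groups $b^{(1)},\dots,b^{(t)}$ of $\kappa$ bits, and put $N=100\kappa$. Appendix C.1 supplies a matrix $M\in\{\pm1\}^{\kappa\times N}$ such that every possible group can be written as
$$
\frac{b^{(j)}}{2\sqrt\kappa}=\frac1N Mx^{(j)},\qquad x^{(j)}\in[-1,1]^N. \tag{1}
$$
Index $N2^t\le d$ coordinates by pairs $(i,\sigma)\in[N]\times\{\pm1\}^t$. The readout for bit $l$ of group $j$ is diagonal, with entry $\sigma_jM_{li}$ at $(i,\sigma)$. The teacher draws $i$ uniformly, draws signs $\sigma_j$ with means $x_i^{(j)}$, and outputs the coordinate vector indexed by $(i,\sigma)$. Every carrier is an eigenvector of every readout.

**Block writer.** Let $s$ be a power of two. Tensor products of
$$
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}0&-1\\1&0\end{pmatrix}
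$$
give $s^2$ orthogonal $s\times s$ matrices $O_l$ with $\mathrm{tr}(O_l^\top O_{l'})=0$ for $l\ne l'$. Take $t$ disjoint blocks of $2s$ coordinates. Each block carries $s^2$ bits, with readouts
$$
\begin{pmatrix}0&O_l\\O_l^\top&0\end{pmatrix}
$$
on that block and zero elsewhere.

The teacher draws a block uniformly and forms $Y=\sum_lb_lO_l$ from its bits. Let $Y=\sum_i\sigma_ix_iy_i^\top$ be a singular value decomposition. The teacher outputs $(x_i,y_i)/\sqrt2$ in that block with probability $\sigma_i/\|Y\|_*$. Every carrier lies in the kernel of all readouts of the other blocks.

## 4 Verification

**Decoding.** The auditor decodes $\hat b_k=\mathrm{sign}(\mathbb E\,v^\top W_kv)$. Our readouts do not depend on the payload, so the conditional payload tests of Karim et al. (2026, Theorem 1) apply unchanged.

**A certificate that uses the sphere.** For symmetric $W$ and unit $u$, define the tangential part
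$$
h_W(u)=Wu-(u^\top Wu)u .
$$
It is orthogonal to $u$, linear in $W$, and unchanged when a multiple of $I$ is added to $W$. Its length is at most $\|W\|$, and it vanishes exactly at eigenvectors.

**Proposition 1 (Tangential certificate).** Let $\delta=|v-u|$. Then
$$
|\mathbb E\,v^\top Wv-\mathbb E\,u^\top Wu|\le2\,\mathbb E\big[\delta\,|h_W(u)|\big]+2\|W\|\,\mathbb E\,\delta^2 .
$$

This follows from the identity
$$
v^\top Wv-u^\top Wu=2\langle v-u,h_W(u)\rangle+(v-u)^\top\big(W-(u^\top Wu)I\big)(v-u), \tag{2}
$$
obtained by expanding the quadratic form of $W-(u^\top Wu)I$ around $u$.

## 5 From Imitation Error to Capacity

Proofs of the following results are in Appendix C.

**Theorem 1 (Achievable payloads).** The two writers give
$$
K_2\ge c\min\{d,\varepsilon^{-4}\}\ln(2+d\varepsilon^4),\qquad
K_2\ge c\min\{d^2,\varepsilon^{-2}\},
$$
$$
K_\infty\ge c\min\{d^2,\ d/\varepsilon,\ \varepsilon^{-3}\}.
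$$
Finitely many equally weighted carriers suffice.

**Theorem 2 (Limits for all readouts).** Let $\Lambda=(\ln\ln(1/\varepsilon))^2$.

**(A)** For $p\in\{2,\infty\}$, $\;K_p^*\le C\min\{d^2,\ \varepsilon^{-4}\ln d\}$.

**(B)** $K_2^*\le C\Lambda\,(d+\varepsilon^{-2}\ln d)$ and $K_\infty^*\le C\Lambda\,(d+\varepsilon^{-3}\ln d)$.

**(C)** $K_\infty^*\le C\Lambda\,(d/\varepsilon)\sqrt{\ln d}$.

**The plateau: *few directions escape first-order error*.** Part (A) reduces to known margin bounds. Part (B) cannot be obtained from margins alone, because a margin of $\varepsilon^2$ permits about $\min\{d^2,\varepsilon^{-4}\}$ bits. We show that the scores of approximate eigenvectors lie near a subspace of dimension $2d$. Outside that subspace, the scores pay for first-order error.

**Uniform error: *sparse responses limit the carriers*.** A uniform budget cannot be concentrated on the few carriers that respond to a given readout, and the block writer exploits this. Part (C) limits the gain. A carrier whose tangential parts have small total length admits a short expansion in a suitably weighted dictionary. Such carriers cannot correlate strongly with a random payload.

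**Corollary 1 (Capacity law).** Put
$$
\Phi_2=\min\{\varepsilon^{-4},\ d+\varepsilon^{-2},\ d^2\},\qquad
\Phi_\infty=\min\{\varepsilon^{-4},\ d+\varepsilon^{-3},\ d/\varepsilon,\ d^2\}.
$$
For $p\in\{2,\infty\}$,
$$
c\,\Phi_p\le K_p\le K_p^*\le C\,\Phi_p\ln^2d .
$$
If $d\ge\varepsilon^{-5}$, all four capacities are within constant factors of $\varepsilon^{-4}\ln d$.

| Error range | Order of $\Phi_2$ | Order of $\Phi_\infty$ |
|---|---|---|
| $d^{-1/4}\le\varepsilon$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| $d^{-1/3}\le\varepsilon\le d^{-1/4}$ | $d$ | $d$ |
| $d^{-1/2}\le\varepsilon\le d^{-1/3}$ | $d$ | $\varepsilon^{-3}$ |
| $d^{-1}\le\varepsilon\le d^{-1/2}$ | $\varepsilon^{-2}$ | $d/\varepsilon$ |
| $\varepsilon\le d^{-1}$ | $d^2$ | $d^2$ |

*Table 1: The regimes of Corollary 1.*

## 6 Comparison with TwinMark

**A better certificate cannot close the gap.** We model TwinMark's key expansion by independent Haar frames $V_k\in\mathbb R^{d\times r}$ and independent uniform signs in $D_k$, all independent of $b$.

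**Theorem 3 (Random readouts).** Let $1\le r\le d$ and $K\ge C\varepsilon^{-2}\ln d$. With probability at least $0.9$ over these readouts, no teacher guarantees all $K$ bits. This holds for $p=\infty$, and hence for $p=2$.

**An exact code at TwinMark's dimensions.** TwinMark's primary study uses $d=128$, $K=64$ and 256 carriers. Let $H$ be the $64\times64$ Sylvester–Hadamard matrix with rows $H_k$, and take $W_k=\mathrm{diag}(H_k,-H_k)$.

For any payload, $x=Hb/2$ is an integer vector with $\|x\|_1\le8|x|=256$. Its coordinate sum is $32b_1$, so $\|x\|_1$ is even. Put $|x_i|$ carriers at $e_i$ if $x_i>0$, and at $e_{64+i}$ otherwise. Divide the remaining carriers equally between $e_1$ and $e_{65}$.

The score vector is then $Hx/256=b/8$. By Proposition 1, every student with $\mathrm{err}_2<1/4$ decodes all 64 bits. TwinMark reports minimum margins of about $0.026$ to $0.039$ with its key-only target, for which its norm certificate covers errors below $0.02$. Those margins come from trained networks with rank-16 readouts, whereas our example prescribes the features and uses full rank.

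## 7 Conclusion

The $\varepsilon^{-2}$ scaling of TwinMark's guarantee is imposed both by its norm certificate and by its random readouts. Sign decoding itself allows more. Aligning carriers with eigenvectors gives $\varepsilon^{-4}$ until the payload reaches the feature dimension, and under uniform error, blocks give a further polynomial gain. Up to logarithmic factors, no readouts do better in our model.

## References

- S. Aaronson. The learnability of quantum states. *Proc. R. Soc. A*, 2007.
- N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.
- A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani. Dense quantum coding and quantum finite automata. *JACM*, 2002.
- A. Bansal et al. Certified neural network watermarks with randomized smoothing. *ICML*, 2022.
- N. Bansal, H. Jiang and R. Meka. Resolving matrix Spencer conjecture up to poly-logarithmic rank. arXiv:2208.11286, 2022.
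- L. Charette et al. Cosine model watermarking against ensemble distillation. *AAAI*, 2022.
- S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.
- H.-C. Cheng, M.-H. Hsieh and P.-C. Yeh. The learnability of unknown quantum measurements. arXiv:1501.00559, 2015.
- T. Figiel and W. B. Johnson. Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant. *Israel J. Math.*, 1980.
- R. Gill and S. Massar. State estimation for large ensembles. *Phys. Rev. A*, 2000.
- R. Karim, T. Feigl, C. Mutschler and F. Ott. Steal the knowledge, inherit the mark: TwinMark for distillation watermarking via second moments and class multiplexing. arXiv:2609.19011, 2026.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
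- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.
- A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.
- P. Shekhar, D. Samaraweera and C. Howard. Watermark evidence under open-weight LLM modification: Exact bounds for low-rank output watermarks. arXiv:2611.21702, 2026.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- R. Vitale. Some comparisons for Gaussian processes. *Proc. AMS*, 2000.

# Appendix

## A Related Work

**Watermark guarantees.** Earlier guarantees cover bounded parameter changes (Bansal et al., 2022), a single ownership statistic under output discrepancy (Charette et al., 2022), and language-model evidence under bounded logit changes (Shekhar et al., 2026). The closest work is Karim et al. (2026), whose decoder and error measure we use. Proposition 1 modifies their directional bound by subtracting the Rayleigh quotient, whose stationarity at eigenvectors is classical.

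**Random access codes.** A trace-one second moment is a real density matrix, so a sign code with a fixed margin is a quantum random access code. Margin $\mu$ allows $O(\mu^{-2}\log d)$ bits (Nayak, 1999; Ambainis et al., 2002; Aaronson, 2007; Cheng et al., 2015). Theorem 2(A) applies this known principle.

The ingredients of our writers are also known. The diagonal writer combines a Kashin (1977) representation with a block arrangement like that of Figiel and Johnson (1980). Codes with $s^2$ bits and margin of order $1/s$ in dimension $O(s)$ are noted by Bansal, Jiang and Meka (2022). In our problem the required margin depends on the individual carriers as well as on their second moment. To our knowledge, the resulting capacity law, and in particular Theorem 2(B, C), is new.

**Proof techniques.** Lemma 2 adapts the separating-tree count of Alon et al. (1997) and Mendelson and Vershynin (2003). The trace estimate in Lemma 3 is a real form of the Gill–Massar (2000) inequality. Lemma 4 adapts the weights of Lewis (1978) to a quotient space. Discarding large covariance directions before bounding a Gaussian matrix follows Bansal, Jiang and Meka (2022).

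## B Standard Tools

**(T1)** (Tropp, 2012.) Let $A_k$ be symmetric $d\times d$ matrices, and let $g_k$ be independent standard Gaussians or uniform signs. Then
$$
\mathbb E\,\mathrm{tr}\exp\Big(\sum g_kA_k-\tfrac12\sum A_k^2\Big)\le d .
$$
Consequently $\mathbb E\lambda_{\max}(\sum g_kA_k-\frac12\sum A_k^2)\le\ln d$ and $\mathbb E\|\sum g_kA_k\|\le(2\ln(2d)\|\sum A_k^2\|)^{1/2}$.

**(T2)** (Matrix Bernstein; Tropp, 2012.) If $H_k$ are independent, symmetric and centered, with $\|H_k\|\le1$ and $\|\sum\mathbb EH_k^2\|\le V$, then
$$
\Pr\Big[\lambda_{\max}\Big(\sum H_k\Big)\ge t\Big]\le d\exp\Big(-\frac{t^2}{2V+2t/3}\Big).
$$

**(T3)** (Contraction; Ledoux and Talagrand, 1991.) For independent uniform signs $\xi_i$, a bounded set $T$ and an $L$-Lipschitz $\phi$ with $\phi(0)=0$,
$$
\mathbb E\sup_{x\in T}\sum\xi_i\phi(x_i)\le L\,\mathbb E\sup_{x\in T}\sum\xi_ix_i .
$$

**(T4)** (Vitale, 2000; Chatterjee, 2005, Theorem 1.2.) If finite Gaussian vectors $X,Y$ have equal means and $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max X_i\le\mathbb E\max Y_i$.

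**(T5)** (Concentration.) A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A 1-Lipschitz function of a uniform point on the unit sphere in $\mathbb R^d$ is subgaussian about its mean, with variance proxy $C/d$.

## C Proofs

### C.1 Achievable Payloads

*Proof of Theorem 1.* **The matrix $M$.** Draw its columns $M_i$ with independent uniform signs. For unit $y$, Khintchine's inequality gives $\mathbb E|\langle y,M_i\rangle|\ge1/\sqrt2$. Symmetrization and (T3) give
$$
\mathbb E\sup_{|y|=1}\Big(\mathbb E|\langle y,M_1\rangle|-\frac1N\|M^\top y\|_1\Big)\le\frac2N\,\mathbb E\Big|\sum_i\xi_iM_i\Big|\le2\sqrt{\kappa/N}=\frac15 .
$$
So some $M$ satisfies $\|M^\top y\|_1/N\ge|y|/2$ for all $y$. The left side is the support function of $\{Mx/N:x\in[-1,1]^N\}$. This set therefore contains the ball of radius $1/2$, which proves (1).

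**Diagonal writer.** Suppose $d\ge200$, and take
$$
\kappa=\lfloor\min\{d,\varepsilon^{-4}\}/200\rfloor\ge1,\qquad t=\lfloor\log_2(d/N)\rfloor\ge\max\{1,\log_2(d\varepsilon^4)\}.
$$
By (1), every margin is $1/(2\sqrt\kappa)>2\varepsilon^2$. All tangential parts vanish, so Proposition 1 guarantees all $t\kappa$ bits for $p=2$. For $d<200$, the first bound needs only $K_2\ge1$, which the block writer supplies.

**Block writer.** We have $\|Y\|_F^2=s^3$, so $\|Y\|_*\le s^2$. The score of bit $l$ of a block is
$$
\frac1t\sum_i\frac{\sigma_i}{\|Y\|_*}\,x_i^\top O_ly_i=\frac{\mathrm{tr}(O_l^\top Y)}{t\|Y\|_*}=\frac{b_l\,s}{t\|Y\|_*}.
$$
Every margin is thus at least $1/(ts)$. Every readout also has $\mathbb E|h_W(u)|\le1/t$.

Let $s$ be the largest power of two not exceeding $\min\{d/2,1/(5\varepsilon)\}$. For $p=2$, take $t=1$. Scores move by at most $2\varepsilon+2\varepsilon^2<1/s$, so all $s^2$ bits are guaranteed.

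For $p=\infty$, take $t=\lfloor\min\{d/2,1/(5\varepsilon^2)\}/s\rfloor\ge1$. Scores move by at most $2\varepsilon/t+2\varepsilon^2\le4/(5ts)$. The number of guaranteed bits is
$$
ts^2\ge c\min\{d,\varepsilon^{-2}\}\min\{d,\varepsilon^{-1}\}=c\min\{d^2,d/\varepsilon,\varepsilon^{-3}\}.
$$

**Equal weights.** Each sufficient condition above is strict and continuous in the carrier probabilities. We may therefore make the probabilities rational and realize them by repeating features. ∎

### C.2 Necessary Margins

Put $q=2$ when $p=2$, and $q=1$ when $p=\infty$.

**Lemma 1 (Two attacks).** Let $H$ be symmetric with $\|H\|\le1$, and suppose $\mathbb E\,v^\top Hv>0$ whenever $\mathrm{err}_p\le\varepsilon$. Put $\mu=\mathbb E\,u^\top Hu$ and $a=(\mathbb E|h_H(u)|^q)^{1/q}$. Then $\mu>0$ and $\varepsilon a\le\mu+2\varepsilon^2$. If $-1$ is an eigenvalue of $H$, then also $\mu\ge\varepsilon^2$.

*Proof.* The student $v=u$ gives $\mu>0$. This also proves the second claim when $a\le2\varepsilon$.

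Otherwise write $h=h_H(u)$ and set $v=u\cos\theta-(h/|h|)\sin\theta$, with $v=u$ where $h=0$. Use $\theta=\varepsilon$ for $p=\infty$, and $\theta=\varepsilon|h|/a$ for $p=2$. In both cases $\theta\le1/2$ and $\mathrm{err}_p\le\varepsilon$. By (2) and $2\sin\theta\ge\theta$,
$$
0<\mu-\mathbb E[\theta|h|]+2\,\mathbb E\theta^2=\mu-\varepsilon a+2\varepsilon^2 .
$$

For the last claim, let $e$ be a unit vector with $He=-e$. Write $u=\pm e\cos\varphi+w\sin\varphi$, with unit $w\perp e$ and $0\le\varphi\le\pi/2$. Obtain $v$ by replacing $\varphi$ with $\varphi'=\max\{\varphi-\varepsilon,0\}$. Then $|v-u|\le\varepsilon$ and $\sin\varphi'\le\cos\varepsilon\sin\varphi$. Since $H+I$ is positive semidefinite and annihilates $e$,
$$
1<\mathbb E\,v^\top(H+I)v\le(1+\mu)\cos^2\varepsilon .
$$
Hence $\mu>\tan^2\varepsilon\ge\varepsilon^2$. ∎

Both attacks are deterministic functions of $u$, so they are available on any finite carrier set.

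**Normalization.** Fix $K$ readouts as in the definition of $K_p^*$. Call a payload *good* if some teacher guarantees at least $2K/3$ of its bits, and fix one such teacher for each good payload.

A zero readout guarantees nothing and may be replaced by $I$. After rescaling, and negating a readout together with its bit where necessary, we may assume $\lambda_{\max}(W_k)=\|W_k\|=1$. Put
$$
\widetilde W_k=W_k+\tfrac{\varepsilon^2}2I,\qquad\tilde\mu_k=b_k\,\mathbb E\,u^\top\widetilde W_ku .
$$
Apply Lemma 1 to $H=b_kW_k$, which has eigenvalue $-1$ when $b_k=-1$. For either sign, a guaranteed bit satisfies
$$
\tfrac{\varepsilon^2}2\le\tilde\mu_k<2,\qquad
\varepsilon\,(\mathbb E|h_{W_k}(u)|^q)^{1/q}\le\tilde\mu_k+\tfrac52\varepsilon^2\le6\tilde\mu_k . \tag{3}
$$

*Proof of Theorem 2(A).* Let $\phi(x)$ be $2x/\varepsilon^2$ clipped to $[-1,1]$, and consider
$$
\sup_{\Sigma\succeq0,\ \mathrm{tr}\Sigma\le1}\ \sum_kb_k\,\phi\big(\mathrm{tr}(\widetilde W_k\Sigma)\big).
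$$
This is nonnegative for every $b$. By (3), it is at least $K/3$ for good $b$. Averaging over $b$ and applying (T3) and (T1) gives
$$
\frac K6\le\frac2{\varepsilon^2}\,\mathbb E\Big\|\sum_kb_k\widetilde W_k\Big\|\le C\varepsilon^{-2}\sqrt{K\ln d}.
$$
Hence $K\le C\varepsilon^{-4}\ln d$.

For the other bound, assume $K\ge d^2$. By Sauer's lemma, at most $(eK/d^2)^{d^2}$ sets have the form $\{k:\mathrm{tr}(W_k\Sigma)>0\}$. Every good payload is within Hamming distance $K/3$ of one of the corresponding sign vectors. Thus $2^{K-1}\le(eK/d^2)^{d^2}2^{0.92K}$, which forces $K\le Cd^2$. ∎

### C.3 Reduction to Common Scales

The margins in (3) may vary with the payload. The next lemma removes this variation at the cost of the factor $\Lambda$.

**Lemma 2 (A cube of scores).** Put $A=24/\varepsilon$. Either $K\le C\Lambda$, or there are $n\ge K/(C\Lambda)$ symmetric matrices $X_1,\dots,X_n$ with $\|X_k\|\le A^2$ and the following property. Every $\sigma\in\{\pm1\}^n$ has a teacher with
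$$
\mathbb E\,u^\top X_ku=\sigma_k,\qquad\mathbb E|h_{X_k}(u)|^q\le A^q\qquad(1\le k\le n). \tag{4}
$$

*Proof.* **Words.** Let $J=\lceil\log_2(4/\varepsilon^2)\rceil\ge7$, so that $\ln^2J\le C\Lambda$. Consider the $J$ levels $\tau=2^j\varepsilon^2/2$ with $0\le j<J$. Give each good payload a word of length $K$. Its $k$th letter is $(b_k,\tau)$ if bit $k$ is guaranteed and $\tilde\mu_k\in[\tau,2\tau)$. The letter is blank if the bit is not guaranteed.

A *pattern* is a set of positions with one positive and one negative letter chosen at each. A family $\mathcal A$ of good payloads *shatters* the pattern if its words realize every combination of these choices. Let $\mathrm{sh}(\mathcal A)$ count the shattered patterns, including the empty one.

Suppose $\mathcal A_+$ and $\mathcal A_-$ are the subfamilies with a given positive and a given negative letter at position $k$. Then
$$
\mathrm{sh}(\mathcal A)\ge\mathrm{sh}(\mathcal A_+)+\mathrm{sh}(\mathcal A_-). \tag{5}
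$$
Indeed, a pattern shattered by either subfamily omits $k$. If both shatter it, then $\mathcal A$ also shatters its extension to $k$.

**Splitting.** Let $|\mathcal A|\ge2^{0.99K}$, and draw $b$ uniformly from $\mathcal A$. Subadditivity of entropy gives
$$
0.99K\ln2\le\sum_k\big(\ln2-\tfrac12(\mathbb Eb_k)^2\big),
$$
so the average of $|\mathbb Eb_k|$ is at most $1/8$. The average probability of a blank is at most $1/3$. At some position, positive and negative letters therefore each have total probability at least $\frac12-\frac1{16}-\frac13>\frac1{10}$. The most frequent letter of each sign gives subfamilies with $|\mathcal A_\pm|\ge|\mathcal A|/(10J)$.

Starting from at least $2^{K-1}$ good payloads, we can split to depth
$$
D=\Big\lfloor\frac{K/100-1}{\log_2(10J)}\Big\rfloor .
$$
Unless $K\le C\Lambda$, we have $D\ge\max\{1,cK/\ln J\}$. Let $n$ be the largest size of a shattered pattern. By (5),
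$$
2^D\le\sum_{i\le n}\binom KiJ^{2i}\le(eKJ^2/n)^n .
$$
So $x=K/n$ satisfies $x\le C\ln J\,(\ln x+\ln J)$. Since $\ln x\le2\sqrt x$, this gives $x\le C\ln^2J\le C\Lambda$.

**Rescaling.** Take a shattered pattern of size $n$ with levels $\tau_k^\pm$, and put
$$
X_k=\frac{2\widetilde W_k-(\tau_k^+-\tau_k^-)I}{\tau_k^++\tau_k^-}.
$$
Then $\|X_k\|\le3/\varepsilon^2\le A^2$. By (3), each $\sigma$ has a teacher with $\sigma_k\mathbb E\,u^\top X_ku\ge1$ and $\mathbb E|h_{X_k}(u)|^q\le A^q$ for all $k$.

The convex hull of these teachers' score vectors has support function at least $\|\cdot\|_1$, so it contains $[-1,1]^n$. Mixing teachers preserves the moment bounds, and suitable mixtures give (4). ∎

**The Gaussian experiment.** If $K\le C\Lambda$, parts (B) and (C) already hold, so assume the second alternative. Draw a standard Gaussian $g\in\mathbb R^n$, and then draw $u$ from the teacher for $\sigma=\mathrm{sign}(g)$. In Appendices C.4 and C.5, $u$ has this finitely supported law. Write
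$$
m(u)=(u^\top X_ku)_k,\qquad h_k=h_{X_k},\qquad X(x)=\sum_kx_kX_k .
$$
For every deterministic subspace $F\subseteq\mathbb R^n$ with orthogonal projection $P_F$, equation (4) gives
$$
\mathbb E\,u^\top X(P_Fg)\,u=\mathbb E\langle P_Fg,\mathrm{sign}(g)\rangle=\sqrt{2/\pi}\,\dim F . \tag{6}
$$
Since $|h_k|\le A^2$, we also have
$$
\mathbb E|h_k(u)|^2\le V,\qquad V=A^2\ \ (p=2),\qquad V=A^3\ \ (p=\infty). \tag{7}
$$

### C.4 The Plateau

**Lemma 3 (Scores lie near a small subspace).** For each integer $\ell>d$ there is a subspace $\mathcal E\subseteq\mathbb R^n$ of dimension at most $\ell$ with
$$
\mathbb E|P_{\mathcal E^\perp}m(u)|^2\le\frac d{\ell-d}\sum_k\mathbb E|h_k(u)|^2 .
$$

*Proof.* Let $\mathcal H$ be the space of vector fields $f(u)=Zu$, $Z\in\mathbb R^{d\times d}$, with squared norm $\mathbb E|f(u)|^2$, modulo fields that vanish almost surely. Define $T:\mathcal H\to L^2$ by $(Tf)(u)=\langle u,f(u)\rangle$. This map is a contraction.

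Let $\phi_j$ be an $L^2$-orthonormal basis of the linear functions of $u$. It has at most $d$ elements. The fields $e_i\phi_j$ form an orthonormal basis of $\mathcal H$, so
$$
\mathrm{tr}(T^*T)=\sum_{i,j}\mathbb E[u_i^2\phi_j(u)^2]=\sum_j\mathbb E\,\phi_j(u)^2\le d .
$$
Let $\mathcal H_0$ be spanned by the top $\ell$ eigenvectors of $T^*T$, or by all of them if there are fewer. On $\mathcal H_0^\perp$, the eigenvalues are at most $d/\ell$.

Split the field $f_k(u)=X_ku$ as $f_k^0+f_k^1$ along $\mathcal H_0\oplus\mathcal H_0^\perp$. Then
$$
\mathbb E|h_k|^2=\langle f_k,(I-T^*T)f_k\rangle\ge(1-d/\ell)\|f_k^1\|^2,\qquad\|Tf_k^1\|^2\le(d/\ell)\|f_k^1\|^2 .
$$
Finally, $m_k=Tf_k^0+Tf_k^1$. If $\psi_j$ is an orthonormal basis of $\mathcal H_0$, the vector $(Tf_k^0(u))_k$ always lies in the span of the vectors $(\langle f_k,\psi_j\rangle)_k$. Take this span as $\mathcal E$. ∎

*Proof of Theorem 2(B).* Assume $n\ge4d$. Apply Lemma 3 with $\ell=2d$ and put $F=\mathcal E^\perp$, so that $\dim F\ge n/2$. Let $X_k^F=\sum_j(P_F)_{kj}X_j$. Then $X(P_Fg)=\sum_kg_kX_k^F$, and
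$$
X_k^Fu=(P_Fm(u))_k\,u+\sum_j(P_F)_{kj}h_j(u).
$$
The two terms on the right are orthogonal. By Lemma 3 and (7),
$$
\mathbb E\sum_k|X_k^Fu|^2\le\mathbb E|P_Fm(u)|^2+\sum_k\mathbb E|h_k|^2\le2nV .
$$
Apply (T1) to the matrices $\theta X_k^F$, and bound the largest eigenvalue from below by the quadratic form at $u$. For every $\theta>0$ this gives
$$
\theta\,\mathbb E\,u^\top X(P_Fg)u-\theta^2nV\le\ln d .
$$
Optimizing $\theta$ and using (6) gives $n/\sqrt{2\pi}\le2\sqrt{nV\ln d}$. In all cases, therefore, $n\le4d+8\pi V\ln d$. Both bounds follow from (7) and $K\le C\Lambda n$. ∎

### C.5 The Uniform-Error Bound

**Lemma 4 (Weights modulo a subspace).** Let $\mathcal E\subseteq\mathbb R^n$ have dimension at most $\ell$, and put $\lambda=d/\ell$. There are a matrix $B\succeq I/d$, symmetric matrices $Q_k$, and a subspace $F$ of dimension at least $n-3\ell$ such that:

1. $B=I/d+\sum_kQ_kX_k$, and $\sum_kx_kQ_k=0$ for all $x\in\mathcal E$.
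2. $\|Q_kB^{-1/2}\|_F\le\sqrt\lambda$ for every $k$.
3. $\|X(x)B^{-1/2}\|_F\le\sqrt\lambda\,|x|$ for all $x\in F$.

*Proof.* For weights $\omega\in(0,\infty)^n$, project each entry sequence $((X_k)_{ij})_k$ onto $\mathcal E$ in the inner product $\sum\omega_kx_ky_k$. Call the resulting matrices $Z_k$, and put $R_k=X_k-Z_k$. These matrices are symmetric and depend smoothly on $\omega$. The normal equations are
$$
\sum_k\omega_kx_kR_k=0\qquad(x\in\mathcal E). \tag{8}
$$
Define $B=I/d+\sum\omega_kR_k^2$. The entry sequences of $(Z_k)_k$ and of its derivatives lie in $\mathcal E$. Hence (8) gives
$$
B=I/d+\sum_k\omega_kR_kX_k,\qquad\partial B/\partial\omega_k=R_k^2 .
$$

Minimize $\ln\det B+\lambda\sum_k1/\omega_k$ over $(0,1]^n$. The minimum is attained, because the first term is bounded below and the second diverges as any weight tends to zero. At a minimizer put $\rho_k=\|R_kB^{-1/2}\|_F$. The first-order conditions are
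$$
\rho_k^2\le\lambda/\omega_k^2,\qquad\text{with equality if }\omega_k<1 .
$$
So $Q_k=\omega_kR_k$ satisfies properties 1 and 2.

Next, $\sum\omega_k\rho_k^2=\mathrm{tr}\big(B^{-1}(B-I/d)\big)\le d$. Each index with $\omega_k<1$ contributes $\lambda/\omega_k>\lambda$ to this sum, so there are at most $\ell$ such indices. Let $F_0$ consist of the vectors in $\mathcal E^\perp$ that vanish at them. Its dimension is at least $n-2\ell$.

For $x\in F_0$ we have $X(x)=\sum_{k:\omega_k=1}x_kR_k$. The quadratic form $\|X(x)B^{-1/2}\|_F^2$ on $F_0$ therefore has trace at most $\sum_{k:\omega_k=1}\rho_k^2\le d$. At most $\ell$ of its eigenvalues exceed $\lambda$. Removing their eigenvectors leaves the required $F$. ∎

*Proof of Theorem 2(C).* Here $q=1$. If $n<16dA$ we are done, so assume $n\ge16dA$. Put $\ell=\lfloor n/6\rfloor$. Then
$$
\lambda=d/\ell\le7d/n\le1/(2A),\qquad d/(\ell-d)\le1/A .
$$
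Take $\mathcal E$ from Lemma 3, and take $B,Q_k,F$ from Lemma 4. Then $\dim F\ge n/2$.

**A short expansion of each carrier.** Put
$$
\eta(u)=P_{\mathcal E^\perp}m(u),\qquad y_k(u)=h_k(u)+\eta_k(u)\,u,\qquad S(u)=\sum_k|y_k(u)| .
$$
Lemma 3 and (7) give $\mathbb E|\eta|^2\le nA^2$. Also $|\eta|\le|m|\le\sqrt n\,A^2$ pointwise. Since $S\le\sum|h_k|+\sqrt n\,|\eta|$, it follows that
$$
\mathbb E\,S(u)\le2nA,\qquad\max S\le2nA^2 . \tag{9}
$$
Now $X_ku=y_k(u)+(P_{\mathcal E}m(u))_k\,u$. Property 1 cancels the contribution of the last term, so
$$
Bu=u/d+\sum_kQ_ky_k(u).
$$
Let $z\in\mathbb R^d$ be an independent standard Gaussian, and put $\zeta=\max_k|Q_kB^{-1/2}z|/\sqrt\lambda$. For every $w$ in the support of $u$,
$$
\langle z,B^{1/2}w\rangle=\langle B^{-1/2}z,Bw\rangle\le|z|/\sqrt d+\sqrt\lambda\,\zeta\,S(w). \tag{10}
$$
By property 2, each term in the maximum defining $\zeta$ is 1-Lipschitz in $z$ and has mean at most one. With $\zeta_0=1+2\sqrt{\ln n}$, (T5) gives
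$$
\mathbb E(\zeta-\zeta_0)_+\le n\int_{2\sqrt{\ln n}}^\infty e^{-t^2/2}\,dt\le1/n . \tag{11}
$$

**Gaussian comparison.** Put $G=X(P_Fg)$. For unit vectors $w,w'$, symmetry and property 3 give
$$
\mathbb E(w^\top Gw-w'^\top Gw')^2=\sup_{x\in F,\ |x|\le1}\big((w+w')^\top X(x)(w-w')\big)^2\le4\lambda\,|B^{1/2}(w-w')|^2 .
$$
Apply (T4) on the finite support of $u$, with the common mean $-2\lambda\zeta_0S(w)$. Using (9)–(11),
$$
\begin{aligned}
\mathbb E\max_w\big[w^\top Gw-2\lambda\zeta_0S(w)\big]
&\le\mathbb E\max_w\big[2\sqrt\lambda\,\langle z,B^{1/2}w\rangle-2\lambda\zeta_0S(w)\big]\\
&\le2\sqrt\lambda+4\lambda A^2\le2+2A .
\end{aligned}
$$
The maximum on the left is at least its value at $w=u$. By (6) and (9),
$$
\frac n{\sqrt{2\pi}}\le\mathbb E\,u^\top Gu\le4\lambda\zeta_0nA+2+2A\le28\,dA\,\zeta_0+2+2A .
$$
Equation (4) makes the $X_k$ linearly independent, so $n\le d^2$ and $\zeta_0\le C\sqrt{\ln d}$. Hence $n\le C(d/\varepsilon)\sqrt{\ln d}$, and $K\le C\Lambda n$ completes the proof. ∎

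*Proof of Corollary 1.* Theorem 1 and $K_\infty\ge K_2$ attain every entry of Table 1. If $\varepsilon\le1/d$, then $\Phi_p=d^2$ and Theorem 2(A) gives the upper bound. Otherwise $\Lambda\le C\ln d$, and we take the minimum of the bounds in Theorem 2. If $d\ge\varepsilon^{-5}$, then $d\varepsilon^4\ge d^{1/5}$, so the first bound of Theorem 1 matches Theorem 2(A). ∎

### C.6 Random Readouts

*Proof of Theorem 3.* Put $H_k=b_kW_k$ and $\rho=\sqrt{r/d}$. The $H_k$ are independent and centered, with $\mathbb EH_k^2=\rho^2I$. By (T2), with probability at least $0.99$,
$$
\lambda_{\max}\Big(\sum_kH_k\Big)\le C\big(\rho\sqrt{K\ln d}+\ln d\big). \tag{12}
$$

Call $k$ *mixed* if the multiplicity $j_k$ of the eigenvalue $-1$ lies in $[r/4,3d/4]$. This has probability at least $1/2$, by Chebyshev's inequality for $r\ge8$ and by inspecting the binomial law for $r\le7$. As $K$ exceeds a large constant, at least $K/4$ indices are mixed with probability at least $0.99$. For the next estimate, condition on multiplicities with this property.

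Fix a unit vector $w$ and a mixed $k$. Let $\beta$ be the squared length of the projection of $w$ onto the negative eigenspace. The quantity $|h_{H_k}(w)|^2$ is the variance of an eigenvalue drawn with the spectral weights of $w$. The indicator of $-1$ is 1-Lipschitz on $\{-1,0,1\}$, so this variance is at least $\beta(1-\beta)$.

Let $z_1,z_2$ be independent standard Gaussians of dimensions $j_k$ and $d-j_k$. The length and direction of $(z_1,z_2)$ are independent, so
$$
\mathbb E\sqrt{\beta(1-\beta)}=\frac{\mathbb E|z_1|\,\mathbb E|z_2|}d\ge\frac{2\sqrt{j_k(d-j_k)}}{\pi d}\ge\frac\rho7 .
$$
The function $|h_{H_k}(w)|=\min_x|(H_k-xI)w|$ is 2-Lipschitz on the sphere. By rotation invariance and (T5), its sum over mixed $k$ is subgaussian with variance proxy $CK/d$. Take a union bound over a net of mesh $\rho/28$, which has at most $(57\sqrt d)^d$ points. With probability at least $0.99$,
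$$
\min_{|w|=1}\sum_{k\text{ mixed}}|h_{H_k}(w)|\ge\frac{K\rho}{56}-C\sqrt{K\ln d}. \tag{13}
$$

Suppose all three events hold and a teacher guarantees every bit. Its margins $\mu_k=\mathbb E\,u^\top H_ku$ are positive, and their sum is at most the left side of (12). For mixed $k$, Lemma 1 gives $\mu_k\ge\varepsilon^2$ and hence $3\mu_k\ge\varepsilon\,\mathbb E|h_{H_k}(u)|$. Let $C_1$ be a sufficiently large constant.

- If $K\rho^2\ge C_1\ln d$, then (12) and (13) give $c\,\varepsilon K\rho\le C\rho\sqrt{K\ln d}$.
- If $K\rho^2<C_1\ln d$, then (12) gives $K\varepsilon^2/4\le C\ln d$.

In either case $K\le C\varepsilon^{-2}\ln d$. Taking a larger constant in the theorem gives a contradiction. ∎

## D Limitations

**What the bounds cover.** They concern bits decoded as signs of linear readouts of the second moment. They do not limit nonlinear decoders, outer error-correcting codes, or detection with fewer than two thirds of the bits guaranteed. The logarithmic gap in Corollary 1 remains open in the intermediate regimes.

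**What the threat model covers.** Error is measured on the carriers in the declared coordinates. A student that rotates its embedding or replaces the carrier responses may remain useful while exceeding this budget. We do not treat the logit channel.

**What the constructions establish.** The upper bounds apply to every trained teacher. The lower bounds prescribe carrier features and, apart from the example in Section 6, do not restrict the number of carriers. We have not trained networks to realize these features and make no claim about task accuracy.
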